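# No Language with Explicit Time Bounds Captures the Tractable Interpretability Queries on Neural Networks, under Cryptographic and Derandomization Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Declarative interpretability languages such as FOIL aim at queries that depend only on the function computed by a model and that can be evaluated in polynomial time. We ask whether one language can express exactly these queries. For OBDDs over a fixed order the answer is yes. We show that for neural networks of unbounded depth the answer is no, provided that each sentence must come with an explicit polynomial time bound. This is the analogue for neural networks of Gurevich's conjecture that no logic captures polynomial time. We assume subexponentially secure indistinguishability obfuscation, one-way permutations and non-interactive witness-indistinguishable proofs, and that E requires circuits of exponential size. Under the same assumptions we also characterize the case without explicit time bounds: such a language then exists if and only if there is a p-optimal propositional proof system.

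## 1 Introduction

**Context.** Arenas, Baez, Barceló, Pérez and Subercaseaux [1] proposed that users question an ML model through a declarative language. Their logic FOIL sees a model only through its positive instances, so its answers cannot depend on how the model is represented. FOIL is intractable already on decision trees, and they identified fragments and classes of models on which it becomes tractable. Later languages [2, 3] offer other balances between expressiveness and cost. The paper [1] closes by asking whether a logical language can query non-symbolic models in a way that is both tractable and provably correct.

For neural networks, Grohe, Standke, Steegmans and Van den Bussche [14, 15] studied two kinds of language. Those that see only the computed function are *model-agnostic* by design, but contain NP-hard queries. Those that see the weights can be tractable, and one of them expresses all tractable model-agnostic queries on networks with polynomially bounded reduced weights. However, they also contain sentences that distinguish equivalent networks.

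**Our question.** The natural goal of this line of work is a *complete* language: all of its sentences are model-agnostic and tractable, and it expresses every query with these two properties. For relational databases, with isomorphism in place of equivalence, this is the question of Chandra and Harel [10], and Gurevich [16] conjectured that the answer is negative. The question has two standard forms [11, 22]. In the *clocked* form, each sentence is compiled into an algorithm together with a polynomial bound on its running time. In the other form, the polynomial only has to exist.

**Theoretical contributions.** We treat both forms for neural networks of unbounded depth, under the hardness assumptions in the abstract. Some assumption is needed, since a complete clocked language exists if P = NP.

***Clocked languages.*** No clocked language is complete (Theorem 1). Each one misses a query that is decidable in time $O(n^{a_*})$, where $a_*$ does not depend on the language. On an efficiently samplable distribution of networks, every sentence predicts this query with vanishing advantage over a coin toss.

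***Unclocked languages.*** A complete language exists if and only if there is a p-optimal propositional proof system (Theorem 2). Such systems are commonly conjectured not to exist.

The negative results extend to ReLU networks with real inputs, and to queries that are invariant under renaming features.

**Techniques and earlier work.** We construct models that carry a bit which can be read from every small representation. Whether it can also be read from large representations depends on the outcome of a long computation. We choose this computation, by self-reference, to be a test of the language under consideration.

Several ingredients are borrowed. Barak et al. [4] showed that code can reveal more than oracle access, and Impagliazzo et al. [19] studied this question for properties defined on all circuits. Our way of rewarding small representations adapts Holmgren's incompressibility argument on padding in obfuscation [17]. We certify the contents of a model with the OR-proofs of Feige, Lapidot and Shamir [12]. Using a false but hard-to-refute statement as the trapdoor of such proofs is central to Ilango's work [18]. The diagonal step resembles Messner's proof that certain hard sets have no optimal algorithm [21], and the positive half of Theorem 2 adapts an argument of Chen and Flum [11].

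## 2 Languages for Interpretability Queries

**Models.** A model $\mathcal M$ of dimension $n$ represents a function $\{0,1\}^n\to\{0,1\}$. Its size $|\mathcal M|\ge n$ is the length of its encoding. Two models are *equivalent* if they represent the same function. We write $\mathsf{MLP}$ for the class of feedforward networks with rational weights, ReLU hidden units, a threshold output and any depth. These networks and Boolean circuits can be translated into each other in polynomial time (see, e.g., [5]), so our proofs work with circuits.

**Evaluation problem.** A *query* $Q$ is a set of Boolean functions. Every FOIL sentence defines one. For a class $\mathcal C$ of models, consider:

> **Problem:** $\mathrm{Eval}(Q,\mathcal C)$
> **Input:** A model $\mathcal M\in\mathcal C$
> **Output:** Yes if the function represented by $\mathcal M$ is in $Q$, and No otherwise

The query is *tractable* over $\mathcal C$ if this problem is in P. An algorithm is *invariant* if it gives the same answer on equivalent models. Our lower bounds need no free variables, so we omit them.

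**Definition 1.** A *tractable language* for $\mathcal C$ consists of a decidable set of sentences, a query $Q_\varphi$ for each sentence $\varphi$, and a computable map sending $\varphi$ to a polynomial-time algorithm for $\mathrm{Eval}(Q_\varphi,\mathcal C)$. It is *clocked* if the map also outputs a polynomial bounding the running time. It is *complete* if every query that is tractable over $\mathcal C$ agrees on $\mathcal C$ with some $Q_\varphi$.

The syntax is unrestricted. A language may have recursion, counting and access to the weights. The tractability results of [1] all give clocked languages.

**Proposition 1.** *OBDDs over the order $1<\dots<n$ have a complete clocked language. If $\mathrm P=\mathrm{NP}$, so does $\mathsf{MLP}$.*

*Proof.* In both cases a canonical equivalent model $\mathrm{can}(\mathcal M)$ is computable in polynomial time. It is the reduced OBDD [9] in the first case, and the lexicographically first shortest equivalent network in the second. Take as sentences the machines $A$ with a polynomial clock, and evaluate $A$ on $\mathrm{can}(\mathcal M)$. ∎

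**Assumptions.** Our negative results use the following.

**Assumption H.**

1. There exist a perfectly correct indistinguishability obfuscator for circuits, a one-way permutation, and a perfectly complete and perfectly sound non-interactive witness-indistinguishable proof system for NP. All three are subexponentially secure against circuits.
2. Some language in $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\varepsilon n}$, for some $\varepsilon>0$ and all large $n$.

Appendix A lists the consequences that we use.

## 3 Limits to Complete Languages

### 3.1 Clocked languages

**Theorem 1.** *Under Assumption H, $\mathsf{MLP}$ has no complete clocked language. More precisely, there is a constant $a_*$ such that every clocked tractable language for $\mathsf{MLP}$ admits a query $Q$ and a polynomial-time samplable sequence $(\mathcal D_\lambda)$ of distributions on networks with the following properties:*

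- *(a) $\mathrm{Eval}(Q,\mathsf{MLP})$ is decidable in time $O(|\mathcal M|^{a_*})$.*
- *(b) For each sentence $\varphi$ and all large $\lambda$, the queries $Q_\varphi$ and $Q$ agree on $\mathcal M\sim\mathcal D_\lambda$ with probability at most $1/2+3/\lambda$.*

We describe the idea here, and give the proof in Appendices B and C. A *capsule* is a model of size polynomial in $\lambda$ that stores a bit $b$ in two ways, relative to a superpolynomial threshold $t$.

First, for each scale $s$ up to $t$, its truth table contains a pseudorandom string of length $16s$. It also contains an obfuscated circuit that releases $b$ in exchange for an $s$-bit description of that string. Any representation of the capsule of size at most $s$ supplies such a description.

Second, the capsule contains a *valve*. This is an encoded computation that takes about $t$ steps and releases $b$ if a designated program $D$ prints 1.

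If $D$ prints 1, the bit can be read in polynomial time from every representation. Small representations use the first mechanism, and large ones leave enough time for the second. If $D$ prints 0, the representation that simply lists the truth table hides the bit. An invariant polynomial-time algorithm then cannot read it from the small representation either.

We let $D$ check that the first few algorithms of the language fail to read the bit from small capsules built from $D$ itself. If $D$ printed 0, they would all fail, and so $D$ would print 1. Hence $D$ prints 1, the bit is readable, and the language does not read it.

The main obstacle is that $Q$ must be tractable on all networks. These include capsules that are damaged at scales too large to inspect. We handle them with error correction, certificates for the stored data, and a sampling test whose outcome is exactly invariant.

The theorem also limits what can be proved about interpretability algorithms.

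**Corollary 1.** *Assume H, and let $\mathcal T$ be a consistent, recursively axiomatized extension of Peano arithmetic. There is a query, tractable over $\mathsf{MLP}$, such that $\mathcal T$ does not prove the invariance of any polynomially clocked machine deciding it.*

*Proof.* Invariance of a clocked machine is a $\Pi_1$ statement, so it holds whenever $\mathcal T$ proves it. The proofs of such statements are therefore the sentences of a clocked tractable language. Apply Theorem 1. ∎

### 3.2 Unclocked languages

A propositional proof system is *p-optimal* if the proofs of every other system can be translated into it in polynomial time.

**Theorem 2.** *If a p-optimal proof system exists, then $\mathsf{MLP}$ has a complete tractable language. Under Assumption H, the converse holds.*

For the converse, we build capsules from a formula $\psi$ so that a satisfying assignment allows the two stored bits to disagree. The small representation of such a forgery looks like a genuine capsule for 0, and its large representation looks like a genuine capsule for 1. An invariant algorithm that quickly reads genuine capsules therefore certifies that $\psi$ is unsatisfiable. The proof is in Appendix D.

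### 3.3 Other notions of query

The setting of [14, 15] has real inputs, and FOIL sentences cannot refer to the order of the features. Neither difference affects the negative results.

**Proposition 2.** *Assume H. In each of the following settings there is no complete clocked language, and a complete tractable language implies a p-optimal proof system:*

- *(a) ReLU networks with rational weights and any depth and dimension, where a query is a property of the represented function $\mathbb R^n\to\mathbb R$;*
- *(b) $\mathsf{MLP}$, where queries must also be invariant under permutations of the features.*

## 4 Final Remarks and Future Work

Under Assumption H, every clocked language for neural networks can be strictly extended while remaining tractable and model-agnostic. OBDDs over a fixed order have a language that cannot be so extended. This difference between symbolic and non-symbolic models does not depend on choosing a particular notion of explanation.

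Our queries are artificial, so a single language may still cover those that arise in practice. The proof also needs networks of unbounded depth, and it leaves the question open for decision trees, perceptrons and networks of fixed depth. Finally, it uses equivalent inputs of very different sizes, so it does not settle Gurevich's conjecture for graphs.

# Appendix

**Organization.** Appendix A states the known results that we use, and Appendix B constructs capsules. Appendices C, D and E prove Theorem 1, Theorem 2 and Proposition 2. Assumption H is in force everywhere except in Section D.1.

## A Tools

Logarithms are binary. Circuits have a self-delimiting encoding in which fixing features to constants does not increase the size. Programs run on a fixed universal machine with polynomial overhead, and can be padded without affecting their execution. For a security parameter $\lambda$, let $\mathrm{out}_T(P)$ be the number printed by $P$ if it halts within $T$ steps and prints a number below $2^\lambda$. Otherwise let $\mathrm{out}_T(P)=0$.

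Our distributions depend on $\lambda$ and on other parameters. All lengths and time bounds given to the primitives below are at most $2^{(\log\lambda)^4}$. We write $X\approx Y$ if for every $d$ there is a $\lambda_d$ with the following property: for $\lambda\ge\lambda_d$ and *all* values of the other parameters, no circuit of size $2^{(\log\lambda)^d}$ distinguishes $X$ from $Y$ with advantage above $2^{-(\log\lambda)^d}$. This relation is preserved by quasi-polynomial-size processing, and by quasi-polynomially many applications of the guarantees below.

**(T1) Pseudorandom functions** [13]. There are polynomial-time functions $F_k$, for $k\in\{0,1\}^\lambda$, whose values on any fixed list of distinct inputs are $\approx$ uniform bits when $k$ is uniform.

**(T2) Commitments** [13]. There is a randomized polynomial-time commitment algorithm. No string is a commitment to two different messages, and commitments to messages of equal length are $\approx$.

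**(T3) Proofs.** Each NP relation has a polynomial-time prover and a deterministic polynomial-time verifier. Proofs made from a witness are always accepted, and false statements have no accepted proof. Proofs made from two witnesses of the same statement are $\approx$.

**(T4) Obfuscation.** A randomized polynomial-time algorithm $\mathcal O$ maps each circuit to an equivalent one. If $\Gamma,\Gamma'$ are equivalent and have equal size, then $\mathcal O(\Gamma)\approx\mathcal O(\Gamma')$.

**(T5) Succinct randomized encodings** [8]. A randomized algorithm computes $\mathrm{Enc}(P,T)$ in time $\mathrm{poly}(\lambda,|P|,\log T)$. From any of its outputs, a decoder recovers $\mathrm{out}_T(P)$ in time $\mathrm{poly}(\lambda,|P|,T)$. If $|P|=|P'|$ and $\mathrm{out}_T(P)=\mathrm{out}_T(P')$, then $\mathrm{Enc}(P,T)\approx\mathrm{Enc}(P',T)$.

These are the machine-hiding encodings of [8], applied to an oblivious simulation of exactly $T$ steps. Their security reduction loses a factor polynomial in $T$ and $\lambda$, which subexponential security absorbs.

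**(T6) Sample sets** [20]. In time $\mathrm{poly}(n)$ one can compute a multiset $S_n\subseteq\{0,1\}^n$ such that the average over $S_n$ of any circuit of size at most $n$ is within $1/n$ of its acceptance probability. A circuit with fewer than $n$ inputs reads a prefix.

A *test* $W$ specifies numbers $r,v$ and a circuit that maps each $\rho\in\{0,1\}^r$ to a *constraint* $W(\rho)$. A constraint is a circuit over some of the variables $x_0,\dots,x_{v-1}$, and malformed constraints count as false. The test is *satisfiable* if some assignment satisfies all constraints. It is *refuted* if every assignment violates at least half of them.

**(T7) Probabilistically checkable proofs** [6]. There are a constant $e\ge1$ and an algorithm with the following property. Given a program $D$ and a large enough $t\ge|D|$, it outputs in time $\mathrm{poly}(|D|,\log t)$ a test $W_{D,t}$ with at most $t^e$ constraints and variables. This test is refuted if $D$ halts and prints 1 within $t$ steps, and is satisfiable otherwise.

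## B Capsules

### B.1 An invariant sampling test

Estimating a probability with $S_{|R|}$ is not invariant, because equivalent circuits $R$ can have different sizes. We correct this by using all sample sets, with increasing thresholds.

**Lemma 1.** *There is a property of Boolean functions, called being* sparse, *that is decidable in polynomial time from any circuit for the function. Constant-zero functions are sparse, and a sparse function accepts at most $1/8$ of its inputs.*

*Proof.* Let $R$ have $m$ inputs and acceptance probability $\mu$. Let $i_0$ be the least $i\ge5$ with $2^i\ge m$, and let $\mu_i$ be the average of $R$ over $S_{2^i}$. Call $R$ sparse if
$$\mu_i\le \tfrac18-3\cdot2^{-i}\quad\text{for all }i\ge i_0 .$$
This condition depends only on the function, and it holds for the zero function.

Let $I$ be the least $i\ge i_0$ with $2^i\ge|R|$. If the inequality holds at $I$, then (T6) gives $\mu\le\frac18-2\cdot2^{-I}$. For $i>I$ it follows that
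$$\mu_i\le\mu+2^{-i}\le\tfrac18-4\cdot2^{-i}+2^{-i}=\tfrac18-3\cdot 2^{-i}.$$
Thus sparseness implies $\mu\le1/8$, and it suffices to check $i_0\le i\le I$. ∎

### B.2 The construction

**Parameters.** A *parameter tuple* is $p=(\lambda,t,D,W)$, where:

- $\lambda$ is at least a large fixed constant, and $\lambda\le t\le2^{(\log\lambda)^3}$;
- $D$ is a program of length at most $\lambda$;
- $W$ is a test of size at most $\lambda$, with at most $t^e$ constraints and variables.

Let $V_1=D$, and let $V_0$ be a program that prints 0. Pad both to length $\lambda$. We call $p$ *sound* if $\mathrm{out}_t(D)=1$ and $W$ is refuted. All polynomial bounds in this appendix are independent of $p$.

**Shares.** A *key* is a pair $K=(b,k)\in\{0,1\}\times\{0,1\}^\lambda$. A *scale* is a power of two $s$ with $\lambda\le s\le2t$.

For $y\in\{0,1\}^{16s}$, define a circuit $\Gamma_{y,b}$ on inputs $w\in\{0,1\}^s$. It outputs $b$ if a prefix of $w$ encodes a circuit on $\log(16s)$ features whose truth table agrees with $y$ in at least $12s$ positions. Otherwise it outputs 0. Its size is polynomial in $s$ and independent of $y$ and $b$.

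A key $K$ determines the following objects at each scale $s$.

1. A string $y_s\in\{0,1\}^{16s}$, given by $y_s[i]=F_k(0,s,i)$.
2. The circuit $O_s=\mathcal O(\Gamma_{y_s,b})$, computed with coins $F_k(1,s,\cdot)$.
3. A Reed–Solomon encoding of the padded description of $O_s$ over $\mathbb F_{2^\lambda}$, with rate $1/2$ and length $m_s$. Here $m_s=\mathrm{poly}(s)$ is a power of two that is at least $16s$. The code corrects $m_s/4$ errors in polynomial time.

For $q<m_s$, let $P_{K,s,q}$ be the program that computes these objects and prints the $q$-th symbol of the codeword. These programs are padded to a common length $\mathrm{poly}(\lambda)$, and they halt within $T_s=\mathrm{poly}(s)$ steps. A *share for $K$ at $(s,q)$* is any possible value of
$$\big(\,y_s[q\bmod16s],\ \mathrm{Enc}(P_{K,s,q},T_s)\,\big).$$
We add a level $s=0$ with $m_0=1$. A share for $K$ at $(0,0)$ is any possible value of $\mathrm{Enc}(V_b,t)$. By (T5), each share can be generated in time $\mathrm{poly}(\lambda)$, however large $s$ and $t$ are.

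**Cells.** Read an instance of dimension $5\lambda$ as five $\lambda$-bit numbers. The first four address a *cell*, by giving its kind and up to three indices. The fifth selects a bit of that cell. Each kind of cell has a fixed length $\mathrm{poly}(\lambda)$. In this way, every function $g$ of dimension $5\lambda$ specifies:

- a *header*, containing a tuple $p$ and a string $\mathsf c$;
- a string $\mathsf d_i$ for each variable $x_i$ of $W$;
- a string $h_{s,q}$ for each level $s$ (a scale or 0) and each $q<m_s$;
- a string $\pi_{s,q,\rho}$ for each such $s,q$ and each $\rho\in\{0,1\}^r$.

There are $t^{O(1)}$ such cells. We call $h_{0,0}$ the *valve*. We call $h_{s,q}$ *honest* if $\mathsf c$ is a commitment to a key $K$ and $h_{s,q}$ is a share for $K$ at $(s,q)$. The string $\pi_{s,q,\rho}$ is meant to prove the following NP statement of size $\mathrm{poly}(\lambda)$:

> Either $h_{s,q}$ is honest, or the strings $\mathsf d_i$ for the variables of $W(\rho)$ are commitments to bits that satisfy $W(\rho)$.

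A witness of the *first kind* consists of $K$ and the coins of $\mathsf c$ and $h_{s,q}$. A witness of the *second kind* consists of the bits and coins of the relevant $\mathsf d_i$.

The function $g$ is *valid* if its header contains a parameter tuple with the matching $\lambda$ and, at every level $s$, the function
$$R_s(q,\rho)=[\,\pi_{s,q,\rho}\text{ is rejected}\,]$$
is sparse. From a circuit for $g$ we can build circuits for all the $R_s$ in polynomial time. By Lemma 1, validity is a tractable query.

### B.3 Reading a capsule

**Lemma 2.** *Let $g$ be valid, with a sound parameter tuple. Then $\mathsf c$ commits to a unique key $(b,k)$. A single polynomial-time algorithm computes $b$ from any circuit $C$ for any such $g$.*

We call $b$ the *value* of $g$.

*Proof.* Let $x_i$ be the bit committed in $\mathsf d_i$, or 0 if there is none. Since $W$ is refuted, this assignment violates at least half of the constraints. If $h_{s,q}$ is not honest, then for each violated $\rho$ the statement above is false, so $\pi_{s,q,\rho}$ is rejected. At most $1/8$ of the proofs at each level are rejected. Hence at most $1/4$ of the strings $h_{s,q}$ at each level are not honest. In particular, the valve is honest. So $\mathsf c$ commits to a key, which is unique by (T2).

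If $|C|>t$, decode the valve. This takes time $\mathrm{poly}(t)\le\mathrm{poly}(|C|)$ and returns $\mathrm{out}_t(V_b)=b$.

If $|C|\le t$, let $s$ be the least power of two with $s\ge|C|$. This is a scale. Read all $m_s$ strings $h_{s,q}$ and decode their second components. Stop any decoding that exceeds the time bound of (T5), and use an arbitrary symbol when decoding fails. At most $m_s/4$ symbols are wrong, so error correction recovers $O_s$.

Divide the positions $q$ into consecutive blocks of length $16s$. For each block, restrict $C$ so that it reads the first bit of $h_{s,q}$ for $q$ in that block. This fixes every feature except the lowest $\log(16s)$ bits of $q$, and gives a circuit of size at most $s$. Pad its encoding to a string $w\in\{0,1\}^s$ and compute $O_s(w)$.

Each result is 0 or $b$. Some block contains at least $12s$ honest shares, and for that block the result is $b$. So the disjunction of the results is $b$. The total time is $\mathrm{poly}(s)=\mathrm{poly}(|C|)$. ∎

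### B.4 Hiding the value

We define two distributions on lists of cells with parameter tuple $p$. Both use fresh coins for all commitments, encodings and proofs.

- In $\mathrm{Hon}(p,b)$, choose $k$ uniformly and let $\mathsf c$ commit to $K=(b,k)$. Every $\mathsf d_i$ commits to 0, every $h_{s,q}$ is a share for $K$, and all proofs use witnesses of the first kind.
- The distribution $\mathrm{Forg}(p,b,b')$ is defined when $W$ has a satisfying assignment $x^*$, which we fix. It differs from $\mathrm{Hon}(p,b)$ in three ways: $\mathsf d_i$ commits to $x^*_i$, the valve is $\mathrm{Enc}(V_{b'},t)$, and the proofs at level 0 use witnesses of the second kind.

**Lemma 3.** *Suppose that $W$ is satisfiable. Then:*

- *(i) $\mathrm{Hon}(p,b)\approx\mathrm{Forg}(p,b,b)$, even if $K$ and the coins of $\mathsf c$ are revealed;*
- *(ii) $\mathrm{Forg}(p,0,b')\approx\mathrm{Forg}(p,1,b')$;*
- *(iii) if $\mathrm{out}_t(D)=0$, then $\mathrm{Forg}(p,b,0)\approx\mathrm{Forg}(p,b,1)$.*

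*Proof.* Each step below consists of $t^{O(1)}$ replacements. In each replacement, the remaining cells can be generated by a circuit of size $t^{O(1)}$ that has $x^*$ built in.

(i) Fix $K$ and the coins of $\mathsf c$. No proof in $\mathrm{Hon}(p,b)$ uses the coins of any $\mathsf d_i$. By (T2), we may change the committed bits to $x^*$. Both kinds of witness are now available, and (T3) lets us switch the proofs at level 0.

(ii) Starting from $\mathrm{Forg}(p,b,b')$, make the following changes in order.

1. Switch all proofs to witnesses of the second kind, by (T3). No proof now uses $K$, the coins of $\mathsf c$ or the coins of a share.
2. Let $\mathsf c$ commit to the all-zero message, by (T2).
3. At every scale, replace each $P_{K,s,q}$ by a program of equal length that prints the same symbol as a constant, by (T5).
4. The key $k$ now enters only through values of $F_k$. By (T1), make all strings $y_s$ and all coins of $\mathcal O$ uniform and independent.
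5. Replace each $\mathcal O(\Gamma_{y_s,b})$ by $\mathcal O(\Gamma_{y_s,0})$.

For the last step, Hoeffding's inequality shows that a fixed truth table agrees with a uniform $y_s$ in at least $12s$ positions with probability at most $\exp(-2s)$. There are $2^s$ inputs $w$. Except with probability $2^{-s}\le2^{-\lambda}$, both circuits therefore compute zero, and (T4) applies. The final distribution does not depend on $b$.

(iii) The programs $V_0$ and $V_1$ have the same length and output, and no proof uses the coins of the valve. Apply (T5). ∎

For a list $X$ of cells, let $\mathrm{Tab}(X)$ be the lookup-table circuit that stores these cells and outputs 0 elsewhere. It is computable from $X$ in time $t^{O(1)}$.

**Lemma 4.** *A randomized algorithm $\mathrm{Gen}(p,b)$ outputs in time $\mathrm{poly}(\lambda)$ a circuit $C$ with the following properties. Its function is valid, and its header contains $p$ and a commitment to a key with bit $b$. Its list of cells $X$ satisfies $X\approx\mathrm{Hon}(p,b)$, and $C$ is equivalent to $\mathrm{Tab}(X)$.*

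*Proof.* Build into $C$ the tuple $p$, the key $K$, the coins of $\mathsf c$, and an independent key $\kappa$. Given an address, $C$ generates the cell as in $\mathrm{Hon}(p,b)$. The coins of each cell other than the header are obtained from $F_\kappa$, applied to the address of that cell and a counter. To generate a proof, $C$ first regenerates the one share and the at most $\lambda$ commitments in its statement. Outside the cells, $C$ outputs 0.

All of this takes time $\mathrm{poly}(\lambda)$. Every proof is accepted, so the function is valid. Finally, (T1) applied to $\kappa$ gives $X\approx\mathrm{Hon}(p,b)$. ∎

Note that $\mathrm{Gen}$ and the circuit it outputs only encode the program $D$. Neither of them runs it.

## C Proof of Theorem 1

Fix a clocked tractable language. By enumerating and compiling its sentences, and translating circuits into networks, we obtain a computable list of pairs $(A_i,a_i)$. Each $A_i$ is an invariant algorithm on circuits that runs in time $n^{a_i}$ on inputs of length $n\ge2$. Let $I_\lambda$ contain the indices of the pairs printed in the first $\log\lambda$ steps of this enumeration, with $a_i$ in unary. Then $|I_\lambda|\le\log\lambda$, and $|A_i|,a_i\le\log\lambda$ for $i\in I_\lambda$. Put $t=2^{\lfloor(\log\lambda)^3\rfloor}$.

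By the recursion theorem, there is a machine $D$ that acts as follows on input $\lambda$.

1. It forms the program $D_\lambda$, which is its own code with $\lambda$ built in, and the tuple $p_\lambda=(\lambda,t,D_\lambda,W_{D_\lambda,t})$. If this is not a parameter tuple, it prints 0 and halts.
2. For each $i\in I_\lambda$, it uses (T6) to estimate, within $1/\lambda$, the probability
$$\sigma_i=\Pr\big[A_i(\mathrm{Gen}(p_\lambda,b))=b\big]$$
over a uniform bit $b$ and the coins of $\mathrm{Gen}$.
3. It prints 1 if all estimates are at most $1/2+2/\lambda$, and prints 0 otherwise.

We have $|D_\lambda|=O(\log\lambda)$, so $W_{D_\lambda,t}$ has size polylogarithmic in $\lambda$. Thus $p_\lambda$ is a parameter tuple for all large $\lambda$. By Lemma 4, each experiment in step 2 is computed by a circuit of size $\lambda^{O(\log\lambda)}$. Hence $D_\lambda$ halts within $2^{O((\log\lambda)^2)}$ steps, which is less than $t$ for large $\lambda$.

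**Claim 1.** *There is a $\lambda_1$ such that $\mathrm{out}_t(D_\lambda)=1$ for all $\lambda\ge\lambda_1$.*

*Proof.* Suppose that $\lambda$ is large and $D_\lambda$ prints 0. Then $W_{D_\lambda,t}$ is satisfiable by (T7). Writing $p=p_\lambda$, Lemma 3 gives
$$\mathrm{Hon}(p,0)\approx\mathrm{Forg}(p,0,0)\approx\mathrm{Forg}(p,1,0)\approx\mathrm{Forg}(p,1,1)\approx\mathrm{Hon}(p,1).$$
Let $C_b=\mathrm{Gen}(p,b)$ have cells $X_b$. By Lemma 4, $X_0\approx X_1$.

For $i\in I_\lambda$, invariance gives $A_i(C_b)=A_i(\mathrm{Tab}(X_b))$. Because of the clock, the map $X\mapsto A_i(\mathrm{Tab}(X))$ has a circuit of size $t^{O(\log\lambda)}\le2^{(\log\lambda)^5}$. Once $\lambda$ exceeds a threshold that is independent of $i$, it follows that $\sigma_i\le1/2+1/\lambda$. All estimates are then at most $1/2+2/\lambda$, so $D_\lambda$ prints 1. This is a contradiction. ∎

By Claim 1 and (T7), $p_\lambda$ is sound for $\lambda\ge\lambda_1$. Define
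$$Q=\{\,g:\ g\text{ is valid, has parameter tuple }p_\lambda\text{ for some }\lambda\ge\lambda_1,\text{ and has value }1\,\}.$$

To decide $Q$, translate the network into a circuit and obtain $\lambda$ from its dimension. Compare the tuple in the header with $p_\lambda$, test validity, and apply Lemma 2. The language enters this algorithm only through the constant $\lambda_1$ and the computation of $p_\lambda$, which takes time polylogarithmic in $\lambda$. So the exponent of the running time is independent of the language. This proves (a).

Let $\mathcal D_\lambda$ be $\mathrm{Gen}(p_\lambda,b)$ for a uniform $b$, translated into a network. For $\lambda\ge\lambda_1$, the answer to $Q$ on this network is always $b$. Each index $i$ belongs to $I_\lambda$ for all large $\lambda$. Since $D_\lambda$ prints 1, we then have $\sigma_i\le1/2+3/\lambda$. This proves (b). ∎

## D Proof of Theorem 2

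Call a set of propositional formulas *easy* if it is in P and all its members are unsatisfiable. We use Sadowski's theorem [23] (see also [11]): a p-optimal proof system exists if and only if there is a computable list of polynomially clocked machines whose languages are exactly the easy sets.

### D.1 From a proof system to a language

We first express invariance by a propositional formula. Let $A$ be a clocked machine, and let $C,C'$ be circuits of dimension $d$. Identify instances with numbers. For $0\le u\le2^d$, let $H_u$ be the circuit that agrees with $C'$ on instances below $u$ and with $C$ on the others. If $A(H_0)\ne A(H_{2^d})$, binary search finds a $u$ with $A(H_u)\ne A(H_{u+1})$. Let $u_A(C,C')$ be this $u$, or 0 if $A(H_0)=A(H_{2^d})$.

In time polynomial in $n$, construct a formula $\chi_{A,n}$ of length at least $n$ that is satisfiable exactly when there are circuits $C,C'$, of equal dimension and size at most $n$, such that
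$$A(C)\ne A(C')\quad\text{and}\quad C(u_A(C,C'))=C'(u_A(C,C')).$$
If $\chi_{A,n}$ is unsatisfiable, then $A$ is invariant on circuits of size at most $n$.

Conversely, suppose that $A$ is invariant and $A(C)\ne A(C')$. Then the search succeeds, and $H_u$ and $H_{u+1}$ are inequivalent. They can differ only at $u$, so $C(u)\ne C'(u)$. Hence $\{\chi_{A,n}:n\ge1\}$ is easy whenever $A$ is invariant.

The sentences of our language are the pairs consisting of a clocked machine $A$ and the index of a machine $B$ in Sadowski's list. On input $C$, the evaluation algorithm looks for the least $n_0\le|C|$ such that $B$ rejects $\chi_{A,n_0}$.

- If there is none, it returns $A(C)$.
- Otherwise it looks for a circuit $C'$ of size below $n_0$ that is equivalent to $C$. It does so by comparing truth tables, and only when the dimensions agree. It returns $A(C')$ if it finds one, and rejects otherwise.

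If $B$ accepts every $\chi_{A,n}$, then $A$ is invariant, and the algorithm computes it in polynomial time. Otherwise the first rejected $n_0$ is a constant, and $A$ is invariant below size $n_0$. On every input, the algorithm then returns the common answer of $A$ on the equivalent circuits of size below $n_0$, or rejects if there are none. This is invariant. It takes polynomial time, because only finitely many circuits and dimensions are involved in the search.

Finally, for each invariant $A$, some $B$ accepts every $\chi_{A,n}$. So the language is complete. ∎

### D.2 From a language to a proof system

In this section $D$ is a fixed program that prints 1, so $V_b$ prints $b$. The next lemma is the time-lock construction of Bitansky et al. [7], with circuit size in place of parallel time.

**Lemma 5.** *There is a $\gamma>0$ such that, for large $\lambda$ and $\lambda^{1/\gamma}\le t\le2^{(\log\lambda)^3}$, no circuit of size $t^\gamma$ distinguishes $\mathrm{Enc}(V_0,t)$ from $\mathrm{Enc}(V_1,t)$ with advantage $1/10$.*

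*Proof.* Let $L\in\mathrm E$ be the hard language of Assumption H. For $z\in\{0,1\}^n$, a program $P_z$ of length $O(n)$ prints $L(z)$ within $2^{e'n}$ steps, where $e'$ is a constant. Take $n=\lfloor(\log t)/e'\rfloor$ and pad $P_z$ to length $\lambda$. By (T5), $\mathrm{Enc}(P_z,t)\approx\mathrm{Enc}(V_{L(z)},t)$.

A distinguisher applied to $\mathrm{Enc}(P_z,t)$ would therefore separate $z\in L$ from $z\notin L$ with a gap of at least $1/20$. Repeat it $O(n)$ times, apply a threshold, and fix coins that work for all $z$. This gives a circuit for $L$ on length $n$ of size $t^{O(\gamma)}$. For small $\gamma$ this is below $2^{\varepsilon n}$, a contradiction. ∎

Let $A_1,A_2,\dots$ be the invariant algorithms on circuits obtained from a complete tractable language. For a formula $\psi$, let $W_\psi$ be the test with $r=0$ whose only constraint is $\psi$. A parameter tuple $p=(\lambda,t,D,W_\psi)$ is sound exactly when $\psi$ is unsatisfiable.

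**Compact circuits.** For such a $p$, the header, the strings $\mathsf d_i$, the valve and its single proof have total length $\mathrm{poly}(\lambda)$. Given a sample of $\mathrm{Hon}$ or $\mathrm{Forg}$, define its *compact circuit* as follows. It stores these cells, the key $K$, the coins of $\mathsf c$ and a fresh key $\kappa$. It stores no other coins. It generates the shares and proofs at all scales from $\kappa$, using witnesses of the first kind, as in Lemma 4.

The compact circuit has size $\mathrm{poly}(\lambda)$, and it is equivalent to the table of its own cells. By (T1), these cells are $\approx$ the distribution from which we started.

**The machines.** For $i,a\ge1$, define $B_{i,a}$ on input $\psi$ as follows. Set
$$\lambda=\max\{\lambda_2,\ |A_i|,\ |W_\psi|,\ 2^{aa_0}\},\qquad t=\lambda^{aa_0},\qquad p=(\lambda,t,D,W_\psi).$$
Here $a_0\ge 1/\gamma$ and $\lambda_2$ are large integer constants that do not depend on $i$, $a$ or $\psi$. Note that $t^a\le2^{(\log\lambda)^3}$. Using (T6), estimate within $0.01$ the probabilities of the following two events.

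- **(E0)** $A_i$ rejects the compact circuit of $\mathrm{Hon}(p,0)$ within $\lambda^a$ steps.
- **(E1)** $A_i$ accepts $\mathrm{Tab}(\mathrm{Hon}(p,1))$ within $t^a$ steps.

Accept if both estimates are at least $0.9$. The machine $B_{i,a}$ has a polynomial clock computable from $i$ and $a$.

**Claim 2.** *Every formula accepted by $B_{i,a}$ is unsatisfiable.*

*Proof.* Suppose that a satisfiable $\psi$ is accepted. Then both events have probability at least $0.89$. Let $C$ be the compact circuit of $\mathrm{Forg}(p,0,1)$, and let $X$ be its list of cells. All distinguishers below have size at most $2^{(\log\lambda)^4}$, so a single choice of $\lambda_2$ makes the stated error bounds hold.

By Lemma 3(i), $A_i$ rejects the compact circuit of $\mathrm{Forg}(p,0,0)$ within $\lambda^a$ steps with probability at least $0.88$. Given only the valve, a circuit of size $\mathrm{poly}(\lambda)$ can sample the rest of a forged compact circuit, because the proof for the valve uses a witness of the second kind. Running $A_i$ on the result for $\lambda^a$ steps gives a circuit of size $\lambda^{O(a)}$. This is at most $t^\gamma$ when $a_0$ is large enough. By Lemma 5, $A_i$ rejects $C$ with probability at least $0.78$.

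On the other hand, Lemma 3 gives
$$X\approx\mathrm{Forg}(p,0,1)\approx\mathrm{Forg}(p,1,1)\approx\mathrm{Hon}(p,1).$$
So $A_i$ accepts $\mathrm{Tab}(X)$ within $t^a$ steps with probability at least $0.88$. Since $0.78+0.88>1$, for some outcome $A_i$ rejects $C$ and accepts the equivalent circuit $\mathrm{Tab}(X)$. This contradicts invariance. ∎

**Claim 3.** *For every easy set $S$, some $B_{i,a}$ accepts all formulas in $S$.*

*Proof.* Let $Q_S$ consist of the valid functions that have a parameter tuple $(\lambda,t,D,W_\psi)$ with $\psi\in S$ and have value 1. All these tuples are sound, so $Q_S$ is tractable by Lemma 2. By completeness, some $A_i$ decides it in polynomial time.

Compact circuits have size $\lambda^{O(1)}$ and tables have size $t^{O(1)}$, with exponents independent of $a$. For large enough $a$, neither time limit is therefore reached. For $\psi\in S$, the circuits in (E0) and (E1) are valid and have values 0 and 1, respectively. So both events have probability 1. ∎

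Now list the intersections of each $B_{i,a}$ with each polynomially clocked machine. By Claim 2, every listed set is easy. By Claim 3, every easy set is listed. Sadowski's theorem gives a p-optimal proof system. ∎

## E Proof of Proposition 2

For each setting we give polynomial-time maps $\mathrm{up}$, from circuits to its models, and $\mathrm{down}$, in the other direction. Both preserve the relevant equivalence, and $\mathrm{down}(\mathrm{up}(C))$ is equivalent to $C$.

Given a complete language for the setting, evaluate its sentences on $\mathrm{up}(C)$. This is a tractable language for circuits, and it is clocked if the original one is. It is complete, because a tractable circuit query $Q$ is recovered from the tractable query $Q\circ\mathrm{down}$. Theorems 1 and 2 then apply.

**(a)** Let $\mathrm{down}(N)$ be a circuit that computes $[N(z)\ge1/2]$ on Boolean inputs $z$. To define $\mathrm{up}(C)$, first replace each real input $x_i$ by $\min(1,\max(0,2x_i-1/2))$. Evaluate $C$ on these values, using $\min$, $\max$ and $1-u$ for its gates. This gives a value $v(x)\in[0,1]$. The network outputs $\min(v(x),\delta(x))$, where
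$$\delta(x)=\max\Big(0,\ 1-4\sum_i\min(|x_i|,|x_i-1|)\Big).$$
All these operations can be implemented with ReLU units. If $\delta(x)=0$, the output is 0. Otherwise $x$ is rounded to its nearest Boolean vector $z$, and the output is $C(z)\delta(x)$. So the real function depends only on the function of $C$, and it agrees with $C$ on Boolean inputs.

**(b)** For $C$ of dimension $n$, the model $\mathrm{up}(C)$ has features $x_1,\dots,x_n,y_1,\dots,y_{n+2}$. An instance is positive in exactly three cases:

- its only 1 is at some $y_j$;
- its only 1s are at some $x_i$ and $y_j$ with $i\le j$;
- all the $y_j$ are 1 and $C(x)=1$.

To define $\mathrm{down}(\mathcal M)$, call a feature a *marker* if the instance whose only 1 is at that feature is positive. For each other feature, count the markers with which it forms a positive instance of weight two. If there is at least one such feature and their counts are distinct, fix all markers to 1 and order the remaining features by decreasing count. Otherwise return a fixed circuit. Models that are equivalent up to a permutation of their features yield equivalent circuits, and $\mathrm{down}(\mathrm{up}(C))$ is equivalent to $C$. ∎
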